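# Estimating All Class-Gradient Norms of a Classifier via Optimally Few Differentiation Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive smoothing mixes a standard and a robust classifier with one weight per class, and each weight depends on the dual norm of that class's input gradient. Backpropagation computes these norms with one pass per class. We ask how many passes are necessary. Consider $c$ classes, input dimension $d$ and $\ell_p$ attacks, and put $n=\min\{c,d\}$ and $\gamma=\max\{0,2/p-1\}$. We show that estimating all the norms to relative error $\varepsilon\le 1/100$ takes

$$\Theta\big(\min\{n,\ n^{\gamma}\varepsilon^{-2}\log c\}\big)$$

passes, apart from an additive $n^\gamma\,\mathrm{polylog}(cd)$ in the upper bound when $1<p<2$. In that range, the factor $d^\gamma$ of linear sketching is thus replaced by $c^\gamma$. We prove that this saving requires forward mode, reverse mode and adaptivity together. Up to logarithmic factors, the same budget gives the norms of all pairwise gradient differences, and it is necessary even for computing the prediction of the mixed classifier.

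## 1 INTRODUCTION

The dual norm of an input gradient measures how quickly an attacker can change a logit. Such norms appear in attacks [Moosavi-Dezfooli et al., 2016] and in defenses, including locally biased smoothing [Anderson and Sojoudi, 2022].

Bai et al. [2022] extend locally biased smoothing to many classes. They mix two networks class by class, with weights given by ratios of gradient norms. Their classifier evaluates two full Jacobians, so its cost is linear in the number of classes. They accelerate it by reusing the norms of the predicted classes for every class, a substitution that rests on observed correlations and has no error guarantee. This leaves a question: **how many differentiation passes are needed to get all of the weights approximately right?**

This work determines that number. In Section 3, we alternate the two modes of automatic differentiation to obtain coarse estimates at a cost that is only polylogarithmic in the input dimension. Section 4 refines them to any accuracy and extends the result to all pairs of classes. In Section 5, we prove matching lower bounds for arbitrary adaptive algorithms. Table 1 shows the resulting separation.

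| Access to the network | Passes needed |
|---|---|
| Reverse mode only | $c$ |
| Forward mode only | $d^{2/p-1}$ |
| Both modes, non-adaptive | $\min\{c,\ d^{2/p-1}\}$ |
| Both modes, adaptive | $c^{2/p-1}$ |

Table 1: The cost of all gradient norms for $1<p<2$, $d\ge c$ and $\varepsilon=1/100$, up to factors polylogarithmic in $cd$.

To our knowledge, the best previous bound for $1<p<2$ comes from choosing between the full Jacobian and the sketch of Ganguly and Woodruff [2018]. For $p=4/3$ and $d=c^2$, this costs order $c$ passes, whereas we need $\sqrt c\,\mathrm{polylog}(c)$. For $p\ge2$, the upper bound is already known, and our contribution is to show that adaptivity and backpropagation cannot improve it.

## 2 BACKGROUND

### 2.1 NOTATIONS

Fix $p\in[1,\infty]$ and let $q$ be its dual exponent. For $c,d\ge2$, write $n=\min\{c,d\}$ and $\gamma=\max\{0,1-2/q\}$. The constant $C$, which may change between occurrences, and the constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ depend only on $p$. Logarithms are natural, $\mathbb I$ is an indicator, and $e_i$ is a standard basis vector. The Euclidean norm of the $n$ largest-magnitude entries of $a$ is $\|a\|_{(n)}$.

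Let $g:\mathbb R^d\to\mathbb R^c$ be differentiable at $x$, with Jacobian $A\in\mathbb R^{c\times d}$ and rows $a_i=\nabla g_i(x)$. A **forward pass** returns $Av$ for a chosen $v$, and a **reverse pass** returns $A^\top u$ for a chosen $u$. We count passes only, and allow exact real arithmetic between them.

Let $Q_p(c,d,\varepsilon)$ be the least number of passes with which a randomized adaptive algorithm can, for every $A$, output numbers $N_i$ such that, with probability at least $2/3$,

$$\big|N_i-\|a_i\|_q\big|\le\varepsilon\|a_i\|_q\quad\text{for all } i\in[c]. \tag{1}$$

### 2.2 SKETCHES AND MATRIX-VECTOR QUERIES

Reading the whole matrix gives $Q_p\le n$. For $q\le2$, stable random projections [Indyk, 2006] achieve (1) with $O(\varepsilon^{-2}\log c)$ forward passes. Sun et al. [2019] record this bound for Euclidean row norms, and Wong et al. [2018] use Cauchy projections in certified training.

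For $2<q<\infty$, sketching a $d$-dimensional vector costs about $d^\gamma$ measurements [Indyk and Woodruff, 2005, Andoni et al., 2013]. Applied to every row, the sketch of Ganguly and Woodruff [2018] uses

$$O\big(d^\gamma(\varepsilon^{-2}\log c+\varepsilon^{-4/q}\log^{2/q}c\,\log d)\big)$$

forward passes. Their lower bounds concern non-adaptive, one-sided sketches.

Access to both sides of a matrix is known to help with sparse Jacobians [Coleman and Verma, 1998] and with the Frobenius norm [Meyer et al., 2021, Halikias et al., 2026]. It has also been used for Euclidean row norms under spectral decay [Sobczyk and Luisier, 2022] and for the largest Euclidean row norm [Tsyganov et al., 2025]. Here every row needs relative accuracy, and the matrix is arbitrary.

### 2.3 GRADIENT-WEIGHTED SMOOTHING

Given a standard model $g$ and a robust model $h$ with nonzero class gradients, Bai et al. [2022] use the logits

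$$g_i^\alpha(x)=\frac{g_i(x)+\alpha R_i(x)h_i(x)}{1+\alpha R_i(x)},\qquad R_i(x)=\frac{\|\nabla g_i(x)\|_q}{\|\nabla h_i(x)\|_q}, \tag{2}$$

where $\alpha$ is fixed or supplied by a policy network. A later version of the method sets $R_i=1$ on empirical grounds [Bai et al., 2024]. We study the cost of (2), not its robustness.

Call a class **$\varepsilon$-optimal** if its mixed logit is within $\varepsilon\|g(x)-h(x)\|_\infty$ of the largest. The weight $\alpha R/(1+\alpha R)$ is $\frac14$-Lipschitz in $\log R$. Achieving (1) with accuracy $\varepsilon/2\le1/2$ for both networks therefore gives an $\varepsilon$-optimal class for every $\alpha$ at once.

## 3 COARSE GRADIENT NORMS WITH ALTERNATING PASSES

A forward sketch estimates an entry of $A$ with an error proportional to the Euclidean norm of its row, to which all $d$ entries contribute. A reverse sketch only has to contend with the $c$ entries of a column, but large rows can hide small ones.

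We combine the two. Forward passes normalize the rows on the columns that remain. Reverse passes then identify the lighter half of these columns and estimate their entries. We remove that half and repeat. The error in each row is then controlled by its $n$ largest entries alone.

Alternating normalization with random probes is familiar from matrix-free equilibration [Bradley and Murray, 2011]. To pass from entries to norms, we use the exponential scaling of Andoni [2017].

### 3.1 THEORETICAL NUMBER OF PASSES

**Theorem 1.** *Let $1\le p<2$, $k\ge1$ and $\delta\in(0,1/2)$. With $O(k\log^2(cd)\log(cd/\delta))$ passes, one can compute $U_1,\dots,U_c$ such that, with probability at least $1-\delta$,*

$$\|a_i\|_q\le U_i\le C\big(1+\sqrt{n^\gamma/k}\,\big)\|a_i\|_q\quad\text{for all } i.$$

Appendix A.1 contains the proof. For $\ell_1$ attacks, about $k\le c$ passes give a factor $O(\sqrt{c/k})$. For $1<p<2$, about $n^\gamma$ passes give a constant factor. The bound is symmetric in $c$ and $d$, so it also applies to column norms.

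## 4 USING COLUMN SAMPLING TO REACH HIGH ACCURACY

We apply Theorem 1 twice, first to normalize the rows and then to estimate the column norms. Sampling columns in proportion to the $q$-th powers of these norms is a form of sensitivity sampling [Langberg and Schulman, 2010]. It expresses each $\|a_i\|_q^q$ as the $q$-th moment of a random variable bounded by $O(n^{1/q})$.

One forward pass returns a sum of arbitrarily many independent samples of this variable, for all rows simultaneously. We recover the moment from such sums with a telescoping estimator in the manner of multilevel Monte Carlo [Giles, 2008]. To remove the logarithmic losses from the leading term, we first subtract the large entries and add a Taylor correction. These two steps adapt ideas of Meyer et al. [2021] and Ganguly [2015].

### 4.1 THEORETICAL NUMBER OF PASSES

**Theorem 2.** *For $1<p<2$ and $\varepsilon\in(0,1)$,*

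$$Q_p(c,d,\varepsilon)\le C\,n^\gamma\big(\varepsilon^{-2}\log c+\log^C(cd)\big).$$

See Appendix A.2 for the proof.

### 4.2 ALL PAIRS OF CLASSES

The linearized distance to the boundary between classes $i$ and $i'$ is $|g_i(x)-g_{i'}(x)|/\|a_i-a_{i'}\|_q$. Treating these differences as separate rows would replace $c$ by $c^2$ in Theorem 2. A graph spanner avoids this loss.

**Theorem 3.** *For $1<p<2$ and $\varepsilon\in(0,1)$, $O(n^\gamma\varepsilon^{-2}\log^C(cd))$ passes suffice to estimate all the norms $\|a_i-a_{i'}\|_q$ to relative error $\varepsilon$, with probability at least $2/3$.*

This is shown in Appendix A.3.

## 5 LIMITS OF ACCELERATION

Our hard instances are affine models, so evaluating or differentiating the model at another input reveals no more than one pass does. They build on the spiked Gaussian vectors used in sketching lower bounds [Andoni et al., 2013, Ganguly and Woodruff, 2018]. Adaptivity is handled by a standard Gaussian conditioning argument [Simchowitz et al., 2018, Amsel et al., 2026].

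### 5.1 ARBITRARY ALGORITHMS

**Theorem 4.** *Let $p\in[1,\infty]$ and $0<\varepsilon\le1/100$. The following hold for randomized adaptive algorithms with success probability $2/3$.*

*(a) $Q_p(c,d,\varepsilon)=\Omega(\min\{n,\ n^\gamma\varepsilon^{-2}\log c\})$.*

*(b) For $\kappa\ge1$, finding $U_i\in[\|a_i\|_q,\kappa\|a_i\|_q]$ for all $i$ requires $\Omega(n^\gamma/\kappa^2)$ passes if $p>1$, and $\Omega(n/(\kappa^2\log n))$ passes if $p=1$.*

*(c) For every $\alpha\in(0,\infty)$, finding an $\varepsilon$-optimal class of (2) requires $\Omega(\min\{n/\log n,\ n^\gamma\varepsilon^{-2}\})$ passes through $g$, even if $h$ is known.*

The proof is in Appendix A.4. Together with Section 2.2 and Theorem 2, part (a) gives

$$Q_p(c,d,\varepsilon)=\Theta\big(\min\{n,\ n^\gamma\varepsilon^{-2}\log c\}\big).$$

This holds for all $\varepsilon\le1/100$ when $p=1$ or $p\ge2$. When $1<p<2$, it holds if also $\varepsilon\le\log^{-C}(cd)$. Parts (b) and (c) show that Theorem 1 and the prediction method of Section 2.3 are optimal up to logarithmic factors.

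### 5.2 RESTRICTED ALGORITHMS

**Theorem 5.** *Let $1<p<2$ and $\varepsilon=1/100$. Achieving (1) with probability $2/3$ requires:*

*(a) $\Omega(c)$ passes if all passes are reverse;*

*(b) $\Omega(d^\gamma)$ passes if all passes are forward;*

*(c) $\Omega(\min\{c,d^\gamma\})$ passes if both kinds are allowed but all are chosen in advance.*

Appendix A.5 gives the proof. Parts (a) and (b) allow adaptivity. When $d\ge c^{1/\gamma}$, giving up any one of the three resources makes computing the full Jacobian optimal up to a constant.

## 6 CONCLUSIONS

The weights of adaptive smoothing can be estimated with logarithmically many passes for $\ell_p$ attacks with $p\ge2$, and no fewer suffice. When $d\ge c$, they require about $c^{2/p-1}$ passes for $1<p<2$, and order $c$ passes for $p=1$.

For $1<p<2$ and constant accuracy, our bounds still differ by a polylogarithmic factor, and we do not know whether any dependence on $d\ge c$ is necessary. The results are asymptotic, and we claim no speed-up for small label sets. The lower bounds do not cover algorithms that inspect the network's parameters.

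## A PROOFS

Every step uses fresh randomness. We rely on two standard facts.

**Gaussian sketch.** Let $0<\eta\le1/3$ and $K=\lceil C\eta^{-2}\log(2m/\delta)\rceil$. Let $Z\in\mathbb R^{K\times m}$ have independent $N(0,1/K)$ entries. For fixed $b\in\mathbb R^m$, put $\hat b=Z^\top Zb$ and $r=\frac32\|Zb\|_2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$\|\hat b-b\|_\infty\le\eta\|b\|_2,\qquad \|b\|_2\le r\le2\|b\|_2. \tag{3}$$

All rows of a matrix are sketched by $K$ forward passes, and all columns by $K$ reverse passes.

**Median of means.** A mean can be estimated within $\varepsilon$, with probability at least $1-\delta$, from $O((1+V/\varepsilon^2)\log(2/\delta))$ independent samples of variance at most $V$.

### A.1 PROOF OF THEOREM 1

We use the following lemma, proved in Appendix A.1.1.

**Lemma 6.** *With $O(k\log^2(cd))$ passes, one can compute vectors $\hat a_i$ and numbers $\Delta_i$ such that, with probability at least $0.95$,*

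$$\|\hat a_i-a_i\|_\infty\le\Delta_i\le\|a_i\|_{(n)}/\sqrt k\quad\text{for all } i.$$

On this event, $V_i=\|\hat a_i\|_\infty+\Delta_i$ satisfies

$$\|a_i\|_\infty\le V_i\le\|a_i\|_\infty+2\|a_i\|_{(n)}/\sqrt k. \tag{4}$$

For $q=\infty$, this is the required estimate, since $\|a_i\|_{(n)}\le\sqrt n\|a_i\|_\infty$.

For $2<q<\infty$, first multiply column $j$ by $\xi_j^{-1/q}$, where the $\xi_j$ are independent standard exponentials. Fix a nonzero row, assume by homogeneity that $\|a_i\|_q=1$, and let $z$ be the rescaled row. For $t>0$,

$$\mathbb P[\|z\|_\infty\le t]=e^{-t^{-q}},\qquad \mathbb E\,\#\{j:|z_j|>t\}\le t^{-q}.$$

The first identity gives $\frac12\le\|z\|_\infty\le5$ with probability at least $0.94$. The second gives

$$\mathbb E\|z\|_{(n)}^2\le\int_0^\infty2t\min\{n,t^{-q}\}\,dt=n^\gamma/\gamma.$$

Apply Markov's inequality, and apply (4) to the rescaled matrix. With probability at least $0.84$,

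$$1\le2V_i\le10+4\sqrt{20n^\gamma/(\gamma k)}.$$

Zero rows give $V_i=0$ whenever (4) holds. In both cases, the row-wise median of $O(\log(c/\delta))$ repetitions proves the theorem. □

#### A.1.1 Proof of Lemma 6

Set $\eta=1/(6\sqrt k)$ and start with $T=[d]$. In each round, let $m=|T|$ and sketch the rows $a_{i,T}$ restricted to $T$. By (3), we obtain $r_i\in[\|a_{i,T}\|_2,2\|a_{i,T}\|_2]$, and entry estimates with error at most $\eta r_i$.

If $m\le n$, accept these estimates and stop. The error bound satisfies $\eta r_i\le2\eta\|a_i\|_{(n)}$.

Otherwise $d\ge m>n$, so $n=c$. For $j\in T$, define the normalized column $b_j=(A_{ij}/r_i)_{i\in[c]}$, with $0/0=0$. Then $\sum_{j\in T}\|b_j\|_2^2\le c$. Sketching these columns gives estimates $\hat b_j$ and numbers $\rho_j\ge\|b_j\|_2$ with $\sum_j\rho_j^2\le4c$.

Each of the $\lceil m/2\rceil$ columns with the smallest $\rho_j$ has $\rho_j^2\le8c/m$. For these columns, accept $r_i(\hat b_j)_i$ as the estimate of $A_{ij}$, and remove them from $T$. The error is at most the known number

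$$\eta r_i\sqrt{8c/m}\le2\sqrt8\,\eta\|a_i\|_{(c)}\le\|a_i\|_{(n)}/\sqrt k.$$

The first inequality holds because the largest $c$ of $m$ squared entries carry at least a fraction $c/m$ of their sum.

Let $\Delta_i$ be the largest error bound of an accepted estimate in row $i$. There are $O(\log d)$ rounds. With $O(k\log(cd))$ passes per round, all uses of (3) succeed together with probability at least $0.95$. □

### A.2 PROOF OF THEOREM 2

The following lemma is proved in Appendix A.2.1.

**Lemma 7.** *Let $2<q<\infty$, $b\ge2$ and $\varepsilon,\delta\in(0,1)$. Let $W$ have $c'$ rows, and let $\pi$ be a known distribution on its columns. Suppose that $|W_{ij}|\le b$ for all $i,j$, and that $\mathbb E_{j\sim\pi}|W_{ij}|^q\le1$ for all $i$. Then*

$$O\big(b^{q-2}(\log b)^3\varepsilon^{-2}\log(2c'/\delta)\big)$$

*products $Wv$ suffice to estimate all these moments within $\varepsilon$, with probability at least $1-\delta$.*

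Each randomized subroutine below is run with failure probability $1/20$.

**Step 1: normalization.** Apply Theorem 1 with $k=n^\gamma$. This identifies the zero rows. Divide each other row by $U_i$, so that $1/C\le\|a_i\|_q\le1$. It now suffices to estimate each $\|a_i\|_q^q$ within $O(\varepsilon)$, and then to rescale $\varepsilon$ by a constant.

If $d\le c$, let $\pi$ be uniform on $[d]$. If $d>c$, apply Theorem 1 to the transpose to obtain $V_j\in[\|Ae_j\|_q,C\|Ae_j\|_q]$. Delete the zero columns and take $\pi_j$ proportional to $V_j^q$. Note that $\sum_jV_j^q\lesssim\sum_i\|a_i\|_q^q\le c$.

Put $X_{ij}=A_{ij}\pi_j^{-1/q}$, so that

$$\mathbb E_{j\sim\pi}|X_{ij}|^q=\|a_i\|_q^q\le1.$$

In the first case every row of $X$, and in the second case every column, has $n$ entries and $\ell_q$ norm at most $B=C_0n^{1/q}$. Its Euclidean norm is therefore at most $C_0\sqrt n$. In both cases $|X_{ij}|\le B$ and $B^{q-2}\lesssim n^\gamma$. This step costs $O(n^\gamma\log^3(cd))$ passes.

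**Step 2: subtracting large entries.** Let $T=(\log B)^{3/(q-2)}$ and $t=B/T$. Take $C_0$ large enough that $T,t\ge1$ for every $n$. Apply (3) to the $n$-dimensional vectors just described, with $\eta=\sqrt\varepsilon\,t/(3C_0\sqrt n)$. This costs $O(n^\gamma T^2\varepsilon^{-1}\log(cd))$ passes and gives $|\hat X_{ij}-X_{ij}|\le\sqrt\varepsilon\,t$.

Define the known matrix $H_{ij}=\hat X_{ij}\mathbb I(|\hat X_{ij}|\ge2t)$, and let $W=X-H$. Where $H_{ij}\ne0$, we have $|X_{ij}|\ge t$, and hence $|W_{ij}|\le\sqrt\varepsilon|X_{ij}|$. Consequently, for all entries,

$$|W_{ij}|\le\min\{3t,|X_{ij}|\},\qquad |H_{ij}|\le2|X_{ij}|.$$

Put $D_{ij}=q\operatorname{sgn}(H_{ij})|H_{ij}|^{q-1}$. Then

$$\Big||X_{ij}|^q-|H_{ij}|^q-D_{ij}W_{ij}-|W_{ij}|^q\Big|\le C\varepsilon|X_{ij}|^q. \tag{5}$$

Indeed, the left side vanishes if $H_{ij}=0$. Otherwise, Taylor's theorem bounds it by $C|X_{ij}|^{q-2}W_{ij}^2+|W_{ij}|^q$.

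**Step 3: estimation.** By (5), it suffices to estimate the $\pi$-averages of $|H_{ij}|^q$, $D_{ij}W_{ij}$ and $|W_{ij}|^q$ within $\varepsilon$. The first is known. For the other two, a product with $W$ costs one forward pass.

The second average is $\langle f_i,w_i\rangle$, where $f_{ij}=\sqrt{\pi_j}D_{ij}$ is known and $w_{ij}=\sqrt{\pi_j}W_{ij}$. We have

$$\|w_i\|_2^2\le\mathbb E_\pi X_{ij}^2\le1,\qquad \|f_i\|_2^2\lesssim\mathbb E_\pi|X_{ij}|^{2q-2}\le B^{q-2}.$$

For a standard Gaussian $z$, the product $\langle f_i,z\rangle\langle w_i,z\rangle$ is unbiased and has variance at most $2\|f_i\|_2^2\|w_i\|_2^2$. One pass evaluates it for all $i$. Median of means therefore needs $O(n^\gamma\varepsilon^{-2}\log c)$ passes.

For the third average, apply Lemma 7 with $b=3t$. Our choice of $T$ gives $b^{q-2}(\log b)^3\lesssim B^{q-2}$, so the cost is again $O(n^\gamma\varepsilon^{-2}\log c)$.

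Finally, $T^2\varepsilon^{-1}\log(cd)\le\varepsilon^{-2}+T^4\log^2(cd)$. Adding the three costs proves the theorem. □

#### A.2.1 Proof of Lemma 7

Take $v=\sum_{l=1}^s\sigma_le_{j_l}$, with independent uniform signs $\sigma_l$ and independent $j_l\sim\pi$. For a fixed row $i$, the answer $S_s=(Wv)_i$ is a sum of $s$ independent copies of a symmetric variable $Y$. This variable satisfies $|Y|\le b$ and $\mathbb EY^2\le1$, and $\mathbb E|Y|^q\le1$ is the moment we want.

**Tail bounds.** The Fuk–Nagaev inequality [Nagaev, 1979, Corollary 1.8] states that, for such sums and each $r\ge2$, there are $C_r,\beta_r>0$, depending only on $r$, with

$$\mathbb P[|S_s|\ge y]\le C_r\,s\,\mathbb E|Y|^r\,y^{-r}+2e^{-\beta_ry^2/s}\quad\text{for all } y>0.$$

We use it with $r=q$ and $r=3q$, noting that $\mathbb E|Y|^{3q}\le b^{2q}$. Let $\beta=\min\{\beta_q,\beta_{3q}\}$, and set

$$\Lambda=\max\{4,(24q/\beta)\log b\},\qquad \tau_s=\sqrt{\Lambda s}.$$

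Let $s_*$ be the least of $1,2,4,\dots$ with $\tau_{s_*}\ge b$. Then $s_*\le b^2$. For $s\le s_*$ and $y=z\sqrt s\ge\tau_s/2\ge1$,

$$y^{3q}e^{-\beta z^2}\le b^{3q}e^{-\beta\Lambda/8}\cdot z^{3q}e^{-\beta z^2/2}\le C.$$

The exponential term can thus be absorbed, giving

$$\mathbb P[|S_s|\ge y]\lesssim s\min\{y^{-q},b^{2q}y^{-3q}\}\quad\text{for } y\ge\tau_s/2. \tag{6}$$

The right side decreases in $y$, so it bounds $\mathbb P[|S_s|>\max\{y,\tau_s/2\}]$ for every $y>0$. Integrating against $ry^{r-1}$ yields

$$\mathbb E\big[|S_s|^r\mathbb I(|S_s|>\tau_s/2)\big]\lesssim s\,b^{r-q}\quad\text{for } r\in\{2q-2,2q\}. \tag{7}$$

**The estimator.** Put $\phi_s(y)=|y|^q\mathbb I(|y|>\tau_s)$, and let $S_s'$ be an independent copy of $S_s$. Using fresh products for each summand, form

$$F=|S_1|^q\mathbb I(|S_1|\le\tau_1)+\sum_{s=2^l<s_*}\frac{\phi_s(S_s)+\phi_s(S_s')-\phi_{2s}(S_s+S_s')}{2s}+\frac{\phi_{s_*}(S_{s_*})}{s_*}.$$

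The summand indexed by $s$ has mean $\mathbb E\phi_s(S_s)/s-\mathbb E\phi_{2s}(S_{2s})/(2s)$. The means telescope, so $\mathbb EF=\mathbb E|Y|^q$.

**Its variance.** The first term has second moment at most $\Lambda^{q/2}\lesssim\Lambda b^{q-2}$. By (7), the last has second moment $O(b^q/s_*)=O(\Lambda b^{q-2})$.

For a middle term, let $M$ and $M'$ be the larger and the smaller of $|S_s|$ and $|S_s'|$. The numerator vanishes unless $M>\tau_s/2$. Since $|\phi_s(y)-|y|^q|\le\tau_s^q$, its magnitude is at most

$$C\big(\tau_s^q+M^{q-1}M'\big)\mathbb I(M>\tau_s/2).$$

By (6), (7), independence and $\mathbb ES_s^2\le s$, the numerator has second moment $O(s\tau_s^q+s^2b^{q-2})$. Dividing by $4s^2$ and using $\tau_s<b$ gives $O(\Lambda b^{q-2})$.

Thus $F$ uses $O(\log b)$ products and has variance $O(b^{q-2}\log^2b)$. The same products serve every row. Median of means and a union bound finish the proof. □

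### A.3 PROOF OF THEOREM 3

For a pair $e=(i,i')$ with $i<i'$, write $a_e=a_i-a_{i'}$. By linearity and (3), $O(\log(cd))$ forward passes give numbers $u_e$ with

$$\|a_e\|_q\le u_e\le2\sqrt d\,\|a_e\|_q.$$

Merge identical rows, so that every remaining $u_e$ is positive. We first show that, given any upper bounds $u_e\ge\|a_e\|_q$, all the ratios $\rho_e=\|a_e\|_q^q/u_e^q$ can be estimated within $\zeta\in(0,1)$ using $O(n^\gamma\zeta^{-2}\log^C(cd))$ passes.

If $d\le c$, let $\pi$ be uniform. If $d>c$, give the complete graph the edge lengths $u_e$. By Althöfer et al. [1993], it has a subgraph with $O(c)$ edges in which the endpoints of every $e$ are joined by a path of length $O(u_e\log c)$.

Form the matrix whose rows are $a_e/u_e$ for the edges of this subgraph. Theorem 1 gives constant-factor upper estimates $V_j$ of its column $\ell_q$ norms in $O(c^\gamma\log^3(cd))$ passes. These satisfy $\sum_jV_j^q\lesssim c$. Take $\pi_j$ proportional to $V_j^q$.

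Every edge of the subgraph satisfies $|(a_e)_j|\le u_eV_j$. Summing along paths gives, for every pair,

$$|(a_e)_j|\le b\,u_e\pi_j^{1/q},\qquad b=Cn^{1/q}\log c.$$

This bound also holds in the uniform case. Delete the columns with $\pi_j=0$, and apply Lemma 7 to $W_{ej}=(a_e)_j/(u_e\pi_j^{1/q})$. Each product with $W$ costs one forward pass, which proves the claim.

Now repeat this procedure with $\zeta=1/8$. Whenever the estimate of $\rho_e$ is at most $3/8$, divide $u_e$ by $2^{1/q}$. This preserves $\rho_e\le1$, never decreases $\rho_e$, and doubles it whenever $\rho_e\le1/4$. After $O(\log d)$ repetitions, all ratios exceed $1/4$. A final call with $\zeta=\varepsilon/4$ gives the required estimates. Running each subroutine with failure probability $1/(C\log d)$ keeps the total below $1/3$ within the stated budget. □

### A.4 PROOF OF THEOREM 4

We use random instances, so by averaging we may take the algorithm to be deterministic. Suppose that it makes $k$ passes. Its *transcript* is the list of its queries and answers. Let $P$ and $P'$ project orthogonally onto the spans of its reverse and forward query vectors, respectively. Define

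$$\Pi(M)=M-(I-P)M(I-P').$$

This is an orthogonal projection for the Frobenius inner product. For unit vectors $w$ and $v$,

$$\|\Pi(wv^\top)\|_F^2=1-\|(I-P)w\|_2^2\|(I-P')v\|_2^2\le\|Pw\|_2^2+\|P'v\|_2^2. \tag{8}$$

The following lemma is proved in Appendix A.4.1.

**Lemma 8.** *Let $A=M+G$, where $M$ is fixed and $G$ has independent standard Gaussian entries. Let $\mathbb P_M$ be the law of the transcript. If $M=0$, then, given the transcript, $A-\Pi(A)$ is standard Gaussian on $\ker\Pi$. Moreover,*

$$\frac{d\mathbb P_M}{d\mathbb P_0}=\exp\Big(\langle M,\Pi(A)\rangle-\tfrac12\|\Pi(M)\|_F^2\Big),\qquad \mathrm{KL}(\mathbb P_M\|\mathbb P_{M+\Delta})=\tfrac12\mathbb E_M\|\Pi(\Delta)\|_F^2.$$

**The instances.** Choose a power of two $m$ with $n/2<m\le n$. Let $v_1,\dots,v_m$ be the standard basis of $\mathbb R^m$ if $q\ge2$, and an orthonormal Hadamard basis if $q<2$. Extend the sequence periodically. The norm $\nu=\|\cdot\|_q/\|v_1\|_q$ satisfies $\nu(v_i)=1$ and $\nu\le\|\cdot\|_2$.

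Let $\mu=\mathbb E\nu(Z)$ for a standard Gaussian $Z\in\mathbb R^m$. Then

$$\mu^2\lesssim m^{1-\gamma}\ \text{ if } q<\infty,\qquad \mu^2\le2\log(2m)\ \text{ if } q=\infty. \tag{9}$$

For $r\in\{m,c\}$, take an $r\times m$ block with rows $a_i=\theta_iv_i+Z_i$, where the $Z_i$ are independent copies of $Z$. Pad it with zeros to size $c\times d$. By (8), the numbers $J_i=\|\Pi(e_iv_i^\top)\|_F^2$ satisfy

$$\sum_{i\le r}J_i\le\operatorname{rank}P+\lceil r/m\rceil\operatorname{rank}P'\le2rk/m. \tag{10}$$

Put $\omega=\sqrt{2\log(200r)}$ and $L=\max\{\mu,\omega/\varepsilon\}$. The function $\psi(t)=\mathbb E\nu(tv_i+Z)$ does not depend on $i$, since the $v_i$ differ by signed permutations. It is convex and satisfies $|t|\le\psi(t)\le|t|+\mu$. For $t\ge2L$, its slope is therefore at least $(\psi(t)-\psi(0))/t\ge1/2$. Gaussian concentration gives, with probability at least $0.99$,

$$|\nu(a_i)-\psi(\theta_i)|\le\omega\le\varepsilon L\quad\text{for all } i\le r. \tag{11}$$

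**Part (a).** At least one pass is always needed, so assume $c\ge200$. Take $r=c$, so that $\omega^2\le4\log c$. Draw the $\theta_i$ independently from $N(3L,L^2/\omega^2)$. With probability at least $0.99$, they all lie in $[2L,4L]$.

Suppose that this event, (11) and (1) all hold, which has probability at least $0.64$. Then $\nu(a_i)\le6L$, and $N_i/\|v_1\|_q$ is within $7\varepsilon L$ of $\psi(\theta_i)$. Clipping to $\psi([2L,4L])$ and inverting $\psi$ gives estimates with

$$|\hat\theta_i-\theta_i|\le14\varepsilon L\quad\text{for all } i. \tag{12}$$

By Lemma 8, the posterior of $\theta$ given the transcript is Gaussian, and its precision matrix has diagonal entries $\Gamma_{ii}=\omega^2/L^2+J_i$. Suppose that $k\le m\log c/(1600\varepsilon^2L^2)$. By (10), at least $c/2$ indices have $J_i\le4k/m$. These indices satisfy

$$(14\varepsilon L)^2\Gamma_{ii}\le784\varepsilon^2\log c+0.49\log c\le\log c.$$

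Given the transcript, reveal $\theta_1,\theta_2,\dots$ in order. Each is conditionally Gaussian with variance at least $1/\Gamma_{ii}$, which is its variance given all the others. Writing $\bar\Phi$ for the standard Gaussian tail, (12) has conditional probability at most

$$\big(1-2\bar\Phi(\sqrt{\log c})\big)^{c/2}\le\exp\big(-c\,\bar\Phi(\sqrt{\log c})\big)\le e^{-1}.$$

The last step uses $c\ge200$ and $\bar\Phi(z)\ge ze^{-z^2/2}/(\sqrt{2\pi}(1+z^2))$. This contradicts the probability $0.64$. Hence

$$k\gtrsim\frac{m\log c}{\max\{\varepsilon^2\mu^2,\omega^2\}},$$

and (9) gives part (a).

**Parts (b) and (c).** Take $r=m$ and $\theta_i=\theta_0+\eta\,\mathbb I(i=i^\star)$, with $i^\star$ uniform in $[m]$. Compare each choice of $i^\star$ with the instance $\eta=0$. Lemma 8, (10), and the inequalities of Pinsker and Jensen bound the probability of identifying $i^\star$ by $1/m+\eta\sqrt{k/(2m)}$. Since $m\ge2$, identifying it with probability $0.65$ requires

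$$k\gtrsim m/\eta^2. \tag{13}$$

For (b), set $\theta_0=0$ and $\eta=3\kappa(\mu+\omega)$. Under (11), $\nu(a_{i^\star})>\kappa\nu(a_i)$ for all $i\ne i^\star$. The largest $U_i$ then identifies $i^\star$, so (9) and (13) give the claim.

For (c), set $\theta_0=2L$ and $\eta=104\varepsilon L$. Take

$$g(x')=A(x'-x),\qquad h_i(x')=1+\langle w,x'-x\rangle,\qquad \|w\|_q=\alpha L\|v_1\|_q.$$

Then $\|g(x)-h(x)\|_\infty=1$ and $g_i^\alpha(x)=\nu(a_i)/(L+\nu(a_i))$. Under (11), $\nu(a_{i^\star})$ is at most $6L$ and exceeds every other $\nu(a_i)$ by at least $50\varepsilon L$. The derivative of $y/(L+y)$ on $[0,6L]$ is at least $1/(49L)$, so $i^\star$ is the only $\varepsilon$-optimal class. Again, (9) and (13) give the claim. □

#### A.4.1 Proof of Lemma 8

Given the queries, the answers determine $\Pi(A)=PA+AP'-PAP'$, and $\Pi(A)$ determines the answers. Let $M=0$ and argue by induction on the passes. The next query is fixed by the past. Its answer reveals exactly the projection of the Gaussian residual onto a subspace of $\ker\Pi$ that is also fixed by the past. The orthogonal component remains standard Gaussian, which proves the first claim.

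The likelihood ratio of the transcript is the conditional expectation of $\exp(\langle M,A\rangle-\frac12\|M\|_F^2)$ under the law with mean zero. Integrating out the residual gives the stated formula. Since the algorithm can subtract a known mean, it suffices to prove the divergence formula for $M=0$. It then follows from $\mathbb E_0\Pi(A)=\mathbb E_0A=0$. □

### A.5 PROOF OF THEOREM 5

We condition on the algorithm's random bits, and average over them at the end.

**Part (a).** Let $A=ze_1^\top$, with $z\in\mathbb R^c$ standard Gaussian. By Lemma 8 for one column, $z_i$ is Gaussian with variance $1-P_{ii}$ given the transcript. If $k\le c/4$, at least $c/2$ indices have variance at least $1/2$. Choose $i$ uniformly among them.

The probability that $|z_i|>3$ is at most $4\bar\Phi(3)<0.01$. Otherwise, (1) requires $z_i$ to lie within $0.03$ of $\pm N_i$. Given the transcript and $i$, this has probability at most $0.12/\sqrt\pi<0.07$. The success probability is therefore below $2/3$.

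**A test for parts (b) and (c).** Let $Z\in\mathbb R^d$ be standard Gaussian, let $j$ be uniform in $[d]$, and put $\eta=400\,\mathbb E\|Z\|_q\lesssim d^{1/q}$. With probability at least $0.99$, we have $\|Z\|_q\le\eta/4$ and hence $\|Z+\eta e_j\|_q\ge3\eta/4$.

An algorithm achieving (1) thus decides whether a specified row is $Z$ or $Z+\eta e_j$, with probability at least $0.65$ in each case. The average total variation distance between the two transcript laws must be at least $0.3$.

**Part (b).** Use this test in the first row, and set the other rows to zero. Since $P=0$, Lemma 8, (8), and the inequalities of Pinsker and Jensen bound the average distance by $\frac\eta2\sqrt{k/d}$. Hence $k\gtrsim d^\gamma$.

**Part (c).** Now $P$ and $P'$ do not depend on the matrix. Suppose that $k\le c/20$. Use the test in a uniformly random row $i$, and draw the other rows independently from $N(0,dI_d)$. With probability at least $0.9$, we have $P_{ii}\le1/2$. For such $i$, put

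$$w=\frac{(I-P)e_i}{1-P_{ii}},\qquad\text{so that } w_i=1\text{ and }\|w\|_2^2\le2.$$

Every query returns zero on the matrix $w((I-P')e_j)^\top$. The shift $\eta e_ie_j^\top$ therefore produces the same transcript as the shift

$$\Delta=\eta e_ie_j^\top-\eta w\big((I-P')e_j\big)^\top.$$

Row $i$ of $\Delta$ is $\eta P'e_j$, and its other rows have total squared norm at most $\eta^2$. The divergence between the two transcript laws is thus at most $\frac{\eta^2}2(P'_{jj}+1/d)$. Pinsker's inequality and averaging give

$$0.3\le0.1+\frac\eta2\sqrt{\frac{k+1}{d}}.$$

Since $k\ge1$, this implies $k\gtrsim d^\gamma$. □
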